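\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\qedsymbol}{$\bullet$}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{From Term Rank to Rank:\\ $(0,1)$-Matrices with Prescribed Row and Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryser determined the maximum term rank of a $(0,1)$-matrix with prescribed row and column sums, and B\'erczi and Frank embedded his formula in a supermodular framework. We solve the corresponding problem for the ordinary rank over the reals. For arbitrary row and column sums we prove a min-max formula for the maximum rank, and we construct a matrix attaining it in deterministic polynomial time. In particular, this gives a good characterization of the row and column sums of invertible $(0,1)$-matrices, extending the theorem of Houck, Paul and Newman on constant sums. We also show that the convex hull of these sums is, up to signs, an explicit base-polyhedron. In contrast, computing the minimum rank is {\bf NP}-hard.
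\end{abstract}

\section{Introduction}

The theorem of Gale \cite{Gale} and Ryser \cite{Ryser57} tells when there is a $(0,1)$-matrix with given row and column sums, or equivalently, a simple bipartite graph with given degrees. A year later, Ryser \cite{Ryser58} found the largest term rank of such a matrix, that is, the largest matching number of such a graph. The smallest term rank was determined by Haber \cite{Haber}.

B\'erczi and Frank \cite{BF} derived Ryser's formula from a theorem on covering a supermodular function by a simple bipartite graph. They also proved that the degree vectors of these coverings are the integral elements of a base-polyhedron, once the signs are reversed on one side. As they stress, the subgraph version of the problem is {\bf NP}-complete, so the freedom to put a $1$ in any position is essential.

The term rank is the rank that a matrix would have if its $1$'s were independent indeterminates. It is natural to ask what happens if they remain $1$'s. What is the largest \emph{rank} of a $(0,1)$-matrix with given row and column sums? When is there an \emph{invertible} one?

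Much less has been known about these questions; see Brualdi's book \cite{Brualdi} for the background. Houck and Paul \cite{HP} and Newman \cite{Newman} proved in 1978 that, for $0<r<n$, there is an invertible $(0,1)$-matrix of order $n$ with all row and column sums equal to $r$, unless $(n,r)=(4,2)$. The minimum rank in this regular case was studied by Brualdi, Manber and Ross \cite{BMR}. For large sparse matrices, probabilistic methods give sufficient conditions for full rank \cite{CO}. We know of no earlier formula or polynomial algorithm for general sums.

There are reasons to expect difficulties. Linearly independent rows are distinct, and it is {\bf NP}-complete to decide whether given sums can be realized with distinct rows, even if every row sum is $3$ \cite{DLMO}. Moreover, singularity can be forced by arithmetic. If both the row sums and the column sums are $(4,4,4,2,2)$, then some realization and its complement both have full term rank, and yet every realization is singular (Remark \ref{hole}).

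Our main result, Theorem \ref{main}, is a min-max formula for the maximum rank. It applies to all row and column sums, after those rows which occur in every realization have been set aside. The proof leads to a polynomial algorithm (Theorem \ref{algorithm}). In fact, we maximize the rank modulo an arbitrary subspace, so the matrix may be required to extend a given list of real rows. This generality is what allows us to set rows aside. The dual side of the formula contains the dimension of an explicit subspace, and this term accounts for arithmetic obstacles like the one above.

The idea is to cut the matrix into groups of rows of equal sum. The slack in the Gale--Ryser inequality at a cut measures how many $1$'s have been pushed across it. We give each of these $1$'s an auxiliary column of its own. The groups then become independent of each other, and each group behaves like a set of generic vectors, with a single $4\times4$ exception. The resulting relaxation is a matroid intersection problem. To return to a $(0,1)$-matrix, we show that the auxiliary columns of a minimal solution form disjoint paths, which can be folded back into the original columns without producing an entry $2$ or $-1$.

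Two further results complete the comparison with the term rank. In Section \ref{polyhedron} we show that the base-polyhedron of \cite{BF} has an analogue for invertible matrices, although not all of its integral elements are realizable. In Section \ref{hardness} we prove that the minimum rank problem is {\bf NP}-complete.

\subsection{Notions and notation}

All ranks and dimensions are over $\R$. An element of a finite set $E$ is identified with the corresponding unit vector of $\R^E$. For $X\subseteq E$, we regard $\R^X$ as a subspace of $\R^E$, and $\chi(X)$ is the characteristic vector of $X$. We write $\one$ for an all-one vector, $\langle\cdots\rangle$ for linear span, and $\row A$ for the row space of $A$. As in \cite{BF}, let $x^+:=\max\{x,0\}$ and $\widetilde f(X):=\sum_{v\in X}f(v)$.

Rows are indexed by $S$ and columns by $T$. For a {\bf degree-specification} $m=(m_S,m_T)$, let $\M(m)$ be the set of $(0,1)$-matrices with row sum vector $m_S$ and column sum vector $m_T$. We call $m$ {\bf realizable} if $\M(m)\neq\emptyset$. For a realizable $m$ and a subspace $W\subseteq\R^T$, let
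\[
\rho_W(m):=\max\{\dim(W+\row A):\ A\in\M(m)\}.
\]
The maximum rank $\rho(m)$ is the case $W=\{0\}$.

We use the same letter for a row and for its vector of entries; two different rows may be equal as vectors. If rows $p,q$ have the entries $(1,0)$ and $(0,1)$ in columns $k,l$, in some order, then swapping these two pairs is an {\bf interchange}. It preserves all row and column sums.

\section{Background results}

The following is the defect form of Rado's theorem \cite{Rado} for linear matroids. Its algorithmic part follows from Edmonds' matroid intersection algorithm, applied to bases of the subspaces (see \cite{Edmonds,Schrijver}). Its use for maximizing the rank over a linear space of matrices is well known; see Lov\'asz \cite{Lovasz}.

\begin{theorem}[Rado]\label{rado}
Let $U,L_1,\dots,L_q$ be subspaces of $\R^E$ and let $d_1,\dots,d_q$ be non-negative integers. If $d_i$ vectors are chosen from each $L_i$, then the largest possible dimension of the span of $U$ and the chosen vectors is
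\[
\min\Big\{\dim\Big(U+\sum_{i\in I}L_i\Big)+\sum_{i\notin I}d_i:\ I\subseteq\{1,\dots,q\}\Big\}.
\]
For subspaces given by rational bases, both optima can be found in polynomial time.
\end{theorem}

For a submodular function $b$ on $V$ with $b(\emptyset)=0$, the {\bf base-polyhedron} of $b$ is $B(b):=\{x\in\R^V:\widetilde x\le b,\ \widetilde x(V)=b(V)\}$.

\begin{theorem}[Edmonds \cite{Edmonds}]\label{greedy}
$B(b)$ is the convex hull of the vectors $x$ for which there is an ordering of $V$ such that $\widetilde x(U)=b(U)$ for every initial segment $U$.
\end{theorem}

The hardness result will rely on the following form of the 3-partition problem.

\begin{theorem}[Hulett, Will and Woeginger \cite{HWW}]\label{partition}
Given distinct positive integers $a_1,\dots,a_{3q}$ with sum $q\beta$, it is strongly {\bf NP}-complete to decide whether they can be partitioned into $q$ triples of sum $\beta$.
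\end{theorem}

\section{Rearranging rows without losing rank}

\subsection{Forced rows}

For a realizable $m$ and $Y\subseteq T$, let
\[
t(Y):=\sum_{s\in S}\min\{m_S(s),|Y|\}-\widetilde m_T(Y).
\]
If $A\in\M(m)$ and $A_s\subseteq T$ is the support of row $s$, then
\begin{equation}\label{tY}
t(Y)=\sum_{s\in S}\big(\min\{|A_s|,|Y|\}-|A_s\cap Y|\big).
\end{equation}
Call $Y$ {\bf forced} if more than $t(Y)$ rows have prescribed sum $|Y|$. We say that $m$ is {\bf reduced} if no set is forced.

\begin{lemma}\label{forced}
If $Y$ is forced, then $\chi(Y)$ is a row of every member of $\M(m)$. Consequently,
\[
\rho_W(m)=\rho_{W+\langle\chi(Y)\rangle}(m'),
\]
where $m'$ arises from $m$ by deleting a row of sum $|Y|$ and subtracting $\chi(Y)$ from $m_T$.
\end{lemma}

\begin{proof}
Every term in \eqref{tY} is non-negative, and a row with $|A_s|=|Y|$ and $A_s\ne Y$ contributes at least $1$. The second statement follows since rows of equal sum may be permuted.
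\end{proof}

Among the sets of a given size, $t$ is minimized by a set of columns with largest sums. Hence we can find a forced set, if there is one, in polynomial time. At most $|S|$ applications of Lemma \ref{forced} turn any instance into a reduced one.

\subsection{Rows with different sums}

\begin{lemma}\label{transfer}
Let $m'_S=m_S+\sum_{a=1}^{\ell}(\chi(\{p_a\})-\chi(\{q_a\}))$, where $m_S(p_a)>m_S(q_a)$ for every $a$. For each $A'\in\M(m'_S,m_T)$ there is an $A\in\M(m_S,m_T)$ with $\dim(W+\row A)\ge\dim(W+\row A')$.
\end{lemma}

\begin{proof}
If $q_a=p_b$, then the two pairs can be replaced by the pair $(p_a,q_b)$. So we may assume that no row is both a $p_a$ and a $q_b$. We eliminate the pairs one at a time. In one step, the sum of a row $p$ is to be decreased by $1$ and the sum of a row $q$ is to be increased by $1$. By our assumption, the difference $d$ of the two new sums is still positive.

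Let $\Delta$ be the set of columns in which $p$ and $q$ differ, so that $|\Delta|\ge d+2$. Consider the pairs $p',q'$ of $(0,1)$-vectors which have the new sums and satisfy $p'+q'=p+q$. Their differences $p'-q'$ are exactly the $\pm1$ vectors on $\Delta$ with sum $d$. Since both signs occur, the span of these vectors contains $k-l$ for all $k,l\in\Delta$. Since $d\ne0$, it is all of $\R^\Delta$, and so it contains $p-q$.

Let $U$ be the span of $W$, $p+q$ and the other rows. If $p-q\notin U$, then some pair has $p'-q'\notin U$. If $p-q\in U$, then any pair will do.
\end{proof}

\subsection{Rows with equal sums}

The preceding argument breaks down for $d=0$, and rows of equal sum need a separate treatment. Let $g\ge2$, let $N$ be a finite set, and let $c:N\to\{1,\dots,g-1\}$. Let $\B$ be the set of $(0,1)$-matrices with $g$ rows of equal sum and with column sum vector $c$, and assume that $\B\ne\emptyset$. Let $D:=\{x\in\R^N:\widetilde x(N)=0\}$. For $B\in\B$, let $D(B)\subseteq D$ be the span of the differences of the rows of $B$.

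We call $\B$ {\bf exceptional} if $g=|N|=4$ and $c\equiv2$. Put $d:=2$ in this case, and $d:=g-1$ otherwise. A matrix $B\in\B$ is a {\bf star} with {\bf centre} $Y\subseteq N$ if
\begin{itemize}
\item $\chi(Y)$ is a row of $B$, and every row differs from $\chi(Y)$ in zero or two entries,
\item $c(k)\ge2$ for $k\in Y$, and $c(k)\le g-2$ for $k\in N-Y$.
\end{itemize}
In a star, exactly $\widetilde c(N-Y)$ rows are different from $\chi(Y)$. In particular,
\begin{equation}\label{starcount}
\widetilde c(N-Y)\le g-1.
\end{equation}

The next theorem says that, unless stars occur, $D(B)$ is as useful as $d$ freely chosen vectors of $D$.

\begin{theorem}\label{generic}
We have $\dim D(B)\le d$ for every $B\in\B$. Let $U$ be a subspace of some $\R^E$ with $E\supseteq N$, and let $B\in\B$ maximize $\dim(U+D(B))$. Then $B$ is a star or
\begin{equation}\label{gen}
\dim(U+D(B))=\min\{\dim U+d,\ \dim(U+D)\}.
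\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\B$ is exceptional. The vectors $u_1=(1,1,-1,-1)$, $u_2=(1,-1,1,-1)$, $u_3=(1,-1,-1,1)$ form a basis of $D$, and every row has the form $(\one\pm u_i)/2$. As $c\equiv2$, the rows form two complementary pairs. Thus $D(B)$ is spanned by one or two of the $u_i$, and any two can occur. Both statements follow.

From now on $\B$ is not exceptional, so the first statement is obvious. Replacing $U$ by $U\cap D$ changes both sides of \eqref{gen} by the same constant, so we assume $U\subseteq D$. Let $X$ be the orthogonal complement of $U$ in $\R^N$, and consider the linear map
\[
\beta_B:X\to\R^g/\langle\one\rangle,\qquad x\mapsto Bx .
\]
Its kernel is $K=(U+D(B))^\perp$, and its rank is $\dim(U+D(B))-\dim U$. Let $\varepsilon_p$ be the unit vector of $\R^g$ belonging to row $p$. Call rows $p,q$ {\bf equivalent} if $\varepsilon_p-\varepsilon_q$ is in the image of $\beta_B$. Call columns $k,l$ {\bf equivalent} if $x(k)=x(l)$ for all $x\in K$. Note that two different rows which are equal as vectors are never equivalent.

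Assume that \eqref{gen} fails. Then $\beta_B$ is not surjective and $K\ne\langle\one\rangle$, so there are at least two classes of rows and at least two classes of columns.

An interchange in rows $p,q$ and columns $k,l$ adds the map $x\mapsto\pm(x(k)-x(l))(\varepsilon_p-\varepsilon_q)$ to $\beta_B$. If $k$ and $l$ are inequivalent, then evaluation on $K$ shows that the new image contains $\varepsilon_p-\varepsilon_q$. The new image is therefore the span of the old one and $\varepsilon_p-\varepsilon_q$. By the choice of $B$, the rows $p$ and $q$ must be equivalent, and the new matrix is a maximizer with the same image. Since the row sums are equal, we obtain the following property of every maximizer.
\begin{equation}\label{local}
\text{The columns in which two inequivalent rows differ lie in a single class.}
\end{equation}

\begin{claim}\label{two}
Let $v$, $p=v+a$, $q=v+b$ be rows, where $a$ and $b$ are non-zero and are supported in two different column classes. If $v$ is inequivalent to $p$, then $a$ has exactly two non-zero entries.
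\end{claim}

\begin{proof}
Let $P$ be the support of $a$. The entries of $a$ sum to zero, so $|P|$ is even. By \eqref{local}, $p$ and $q$ are equivalent, so $\beta_B(\zeta)=\varepsilon_p-\varepsilon_q$ for some $\zeta\in X$. Then $a\cdot\zeta=(p-v)\cdot\zeta=1$, and hence $\zeta$ is not constant on $P$.

Let $k\in P$. Since $b$ has entries of both signs, there is a column $l$ with $b(l)=a(k)$. Apply the interchange in rows $p,q$ and columns $k,l$. The resulting matrix $B'$ is a maximizer with the same row classes, and its rows $p$ and $v$ differ on $P-k+l$. Take $x\in K$ with $x(k)\ne x(l)$. Both $\beta_{B'}(\zeta)$ and $\beta_{B'}(x)$ are multiples of $\varepsilon_p-\varepsilon_q$, and the latter is non-zero. So some $\zeta+\lambda x$ is in the kernel of $\beta_{B'}$. By \eqref{local} for $B'$, this vector is constant on $P-k$. As $x$ is constant on $P$, we see that $\zeta$ is constant on $P-k$.

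This holds for every $k\in P$, while $\zeta$ is not constant on $P$. Hence $|P|=2$.
\end{proof}

Define the distance of two vectors as the number of column classes on which they differ. If all rows were at distance at most $1$ from each other, then they could differ on one class only, and the columns of the other classes would be constant. But no column is constant. So there are rows $p,q$ at distance at least $2$, and they are equivalent by \eqref{local}. Let $v$ be a row inequivalent to them. By \eqref{local} again, $p=v+a$ and $q=v+b$, with $a$ and $b$ as in Claim \ref{two}. The only vectors at distance at most $1$ from both $p$ and $q$ are $v$ and $v':=v+a+b$. Thus every row inequivalent to $p$ is equal to $v$ or to $v'$.

Suppose that $v'$ occurs as a row. It is then equivalent to $v$, and in the same way every row inequivalent to $v$ is equal to $p$ or to $q$. So every row is equal to one of $v,v',p,q$. None of these occurs twice, since both copies would be equivalent to a row at distance $2$, and hence to each other. Thus $g=4$ and $c\equiv2$. Claim \ref{two} applies to both $a$ and $b$, and gives $|N|=4$. This contradicts the assumption that $\B$ is not exceptional.

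Therefore every row $u$ which differs from $v$ is equivalent to $p$, and so inequivalent to $v$. By \eqref{local}, $u-v$ is supported in one class. Applying Claim \ref{two} to $v$, $u$ and a suitable one of $p,q$, we find that $u$ differs from $v$ in two entries. Finally, in every column at least one of $p,q$ agrees with $v$. Hence $B$ is a star whose centre is the support of $v$.
\end{proof}

This already settles the case of constant row sums. For square matrices with constant column sums, we get back the theorem of \cite{HP,Newman}.

\begin{corollary}\label{constant}
Let $m$ be realizable, with $m_S\equiv r>0$ and $0<m_T(k)<|S|$ for all $k\in T$. Let $\sigma$ be the sum of the $|T|-r$ smallest column sums. Then
\[
\rho(m)=\min\{|S|,\ |T|,\ \sigma+1\},
\]
except that $\rho(m)=3$ when $|S|=|T|=4$ and $m_T\equiv2$.
\end{corollary}

\begin{proof}
If $Y$ consists of $r$ columns with largest sums, then at most $\sigma$ rows differ from $\chi(Y)$. This gives the upper bound. As $r>0$, the rank of $B\in\M(m)$ is $\dim D(B)+1$. Apply Theorem \ref{generic} with $U=\{0\}$. We are done if \eqref{gen} holds.

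Otherwise $B$ is a star with some centre $Y$, and the proof above shows that the rows different from $\chi(Y)$ are equivalent. The coefficients of a linear dependence of the rows sum to zero, so they annihilate the image of $\beta_B$. Hence they have a common value on these rows, and a column outside $Y$ shows that this value is $0$. So the rank of $B$ is $\widetilde m_T(T-Y)+1\ge\sigma+1$.
\end{proof}

\section{The maximum rank formula}

Let $m$ be realizable and let $r_1>\dots>r_h$ be the distinct values of $m_S$. Let $S_i$ be the set of rows of sum $r_i$, and put $g_i:=|S_i|$ and $e_i:=g_1+\dots+g_i$, with $e_0:=0$. For $0\le i\le h$, define a vector $\mu_i\in\R^T$ and an integer $\tau_i$ by
\[
\mu_i(k):=\min\{m_T(k),e_i\},\qquad \tau_i:=\widetilde\mu_i(T)-\sum_{j\le i}g_jr_j .
\]
The number $\tau_i$ is the slack in the Gale--Ryser inequality for the first $e_i$ rows. It is non-negative, and $\tau_0=\tau_h=0$.

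Let $O_0,\dots,O_h$ be disjoint sets of new elements with $|O_i|=\tau_i$, and let $O$ be their union. We call these elements {\bf slots}. For $1\le i\le h$ and $1\le j\le h-1$, let
\begin{align*}
T_i&:=\{k\in T:\ e_{i-1}<m_T(k)<e_i\},\qquad H_i:=\{k\in T:\ m_T(k)\ge e_i\},\\
N_i&:=O_{i-1}\cup T_i\cup O_i,\\
C_j&:=O_{j-1}\cup O_j\cup O_{j+1}\cup\{k\in T:\ e_{j-1}<m_T(k)<e_{j+1}\}.
\end{align*}
Observe that $N_j\cup N_{j+1}\subseteq C_j$. Given a subspace $W\subseteq\R^T$, consider the following subspaces of $\R^{T\cup O}$:
\[
U_0:=W+\langle\mu_i-\chi(O_i):1\le i\le h\rangle,\qquad
D_i:=\{x\in\R^{N_i}:\widetilde x(N_i)=0\},\qquad
F_j:=\R^{C_j}.
\]
Call $i$ {\bf exceptional} if $g_i=4$, $\tau_{i-1}=\tau_i=0$, and $T_i$ consists of four columns of sum $e_{i-1}+2$. Let $d_i:=2$ for exceptional $i$, and $d_i:=g_i-1$ otherwise.

\begin{theorem}\label{main}
If $m$ is realizable and reduced, then for every subspace $W\subseteq\R^T$,
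\begin{equation}\label{formula}
\rho_W(m)=\min\Big\{\dim\Big(U_0+\sum_{i\in I}D_i+\sum_{j\in J}F_j\Big)+\sum_{i\notin I}d_i-\sum_{j\in J}\tau_j\Big\},
\end{equation}
where the minimum is over all $I\subseteq\{1,\dots,h\}$ and $J\subseteq\{1,\dots,h-1\}$. The inequality $\le$ holds for every realizable $m$.
\end{theorem}

To obtain $\rho(m)$ for an arbitrary realizable $m$, delete forced rows by Lemma \ref{forced} as long as possible, and apply \eqref{formula} with $W$ being the span of the deleted rows. In particular, for $|S|=|T|=n$ there is an invertible realization if and only if the expression so obtained is at least $n$ for all $I$ and $J$. The deletion cannot be skipped: for $m_S=(2,2,2,2)$ and $m_T=(3,3,1,1)$ the right-hand side of \eqref{formula} is $4$, while $\rho(m)=3$ by Corollary \ref{constant}.

By a {\bf selection} we mean a choice of $d_i$ vectors from each $D_i$ and of $\tau_j$ vectors from each $F_j$. Its {\bf span} is the span of $U_0$ and the chosen vectors. Let $\nu$ be the largest dimension of the span of a selection. By Theorem \ref{rado}, the right-hand side of \eqref{formula} is $\nu-|O|$. The two inequalities between $\rho_W(m)$ and $\nu-|O|$ are proved in the next two subsections.

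\subsection{From a matrix to a selection}

Let $A\in\M(m)$. Let $P_i$ be the sum of its rows in $S_1\cup\dots\cup S_i$, and let $Z_i:=\mu_i-P_i$. Then $Z_i$ is a non-negative integral vector with $\widetilde Z_i(T)=\tau_i$. If $m_T(k)\le e_i$, then $Z_i(k)$ counts the $1$'s of column $k$ in $S_{i+1}\cup\dots\cup S_h$. If $m_T(k)\ge e_i$, then it counts the $0$'s of column $k$ in $S_1\cup\dots\cup S_i$.

Assign a column $\varphi(o)$ to every slot $o$ so that column $k$ is assigned to exactly $Z_i(k)$ slots of $O_i$. Extend $\varphi$ to a linear map $\R^{T\cup O}\to\R^T$ which is the identity on $T$. Then $\varphi(U_0)=W+\langle P_1,\dots,P_h\rangle$.

Let $o\in O_j$ and $k=\varphi(o)$. If $k\in C_j$, put $\pi(o):=k$. If $m_T(k)\le e_{j-1}$, then $Z_{j-1}(k)\ge Z_j(k)>0$, and we let $\pi(o)$ be a slot of $O_{j-1}$ to which $k$ is assigned. If $m_T(k)\ge e_{j+1}$, then $Z_{j+1}(k)\ge Z_j(k)>0$, and we let $\pi(o)$ be such a slot of $O_{j+1}$. Iterating $\pi$ leads from $o$ to $k$. Therefore the $|O|$ vectors $o-\pi(o)$ form a basis of $\ker\varphi$. We select them, which means $\tau_j$ vectors from each $F_j$.

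Next, suppose that a column $k\notin T_i$ is not constant on $S_i$. If $m_T(k)\le e_{i-1}$, then $Z_{i-1}(k)>0$, and if $m_T(k)\ge e_i$, then $Z_i(k)>0$. So every column which is not constant on $S_i$ is in $\varphi(N_i)$, and the differences of the rows in $S_i$ lie in $\varphi(D_i)$. They span a space of dimension at most $d_i$. (If $i$ is exceptional, then $Z_{i-1}=Z_i=0$, and Theorem \ref{generic} applies to the submatrix on $S_i\times T_i$.) We select $d_i$ vectors of $D_i$ whose images span this space.

The span of this selection contains $\ker\varphi$, and its image under $\varphi$ is $W+\row A$. Hence
\[
\dim(W+\row A)\le\nu-|O|.
\]

\subsection{From a selection to a matrix}

Assume now that $m$ is reduced. Define $c_i:N_i\to\{0,\dots,g_i\}$ by
\[
c_i(z):=\begin{cases}1&\text{if }z\in O_{i-1},\\ m_T(z)-e_{i-1}&\text{if }z\in T_i,\\ g_i-1&\text{if }z\in O_i.\end{cases}
\]
Let $\B_i$ be the set of $(0,1)$-matrices on $S_i\times N_i$ with equal row sums and column sum vector $c_i$. From $\tau_i-\tau_{i-1}=\widetilde c_i(T_i)+g_i|H_i|-g_ir_i$ we get
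\begin{equation}\label{rowsum}
\widetilde c_i(N_i)=g_i\,(r_i-|H_i|+\tau_i).
\end{equation}
So $\B_i$ is non-empty: deal out the $1$'s to the rows cyclically, one column after the other. The class $\B_i$ is exceptional exactly if $i$ is.

\begin{claim}\label{nostar}
If $g_i\ge2$, then $\B_i$ contains no star.
\end{claim}

\begin{proof}
Suppose that $Y_0$ is the centre of a star. The conditions on the column sums of a star give $O_i\subseteq Y_0$ and $O_{i-1}\cap Y_0=\emptyset$. By \eqref{rowsum}, the set $Y:=(Y_0\cap T_i)\cup H_i$ has $r_i$ elements. The definition of $\tau_{i-1}$ yields $\sum_{j\ge i}g_jr_j=\tau_{i-1}+\sum_{k\in T}(m_T(k)-e_{i-1})^+$. Therefore
\[
t(Y)=e_{i-1}|Y|+\sum_{j\ge i}g_jr_j-\widetilde m_T(Y)
=\tau_{i-1}+\sum_{k\in T-Y}(m_T(k)-e_{i-1})^+=\widetilde c_i(N_i-Y_0).
\]
By \eqref{starcount}, this is less than $g_i$. So $Y$ is forced, a contradiction.
\end{proof}

A {\bf configuration} consists of matrices $B_i\in\B_i$ $(1\le i\le h)$, a set $\Lambda\subseteq O$, and a {\bf parent} $\pi(o)\in C_j-\{o\}$ for each $o\in\Lambda\cap O_j$ $(1\le j\le h-1)$. Its {\bf slot vectors} are
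\[
v_o:=\begin{cases}o-\pi(o)&\text{if }o\in\Lambda,\\ o&\text{if }o\in O-\Lambda,\end{cases}
\]
and its {\bf span} is $U_0+\sum_iD(B_i)+\langle v_o:o\in O\rangle$. This is the span of a selection, so its dimension is at most $\nu$. The configuration is {\bf optimal} if the dimension is $\nu$.

An optimal configuration exists. Indeed, start from a selection attaining $\nu$. By Theorem \ref{generic} and Claim \ref{nostar}, the vectors chosen from $D_i$ can be replaced by a suitable $D(B_i)$ without decreasing the dimension (there is nothing to replace if $g_i=1$). Do this for each $i$ in turn. Then match the vectors chosen from $F_j$ with the slots of $O_j$. For each $o\in O_j$, the possible values of $v_o$ span $F_j$, so one of them can replace the vector matched with $o$.

Call an optimal configuration {\bf lean} if $|\Lambda|$ is as small as possible.

\begin{claim}\label{paths}
In a lean configuration, the arcs from $\pi(o)$ to $o$ $(o\in\Lambda)$ form node-disjoint directed paths, each of which starts in $T$.
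\end{claim}

\begin{proof}
We work modulo $U_0+\sum_iD(B_i)+\langle O-\Lambda\rangle$. The vectors $v_o$ $(o\in\Lambda)$ are linearly independent, since a slot with a redundant vector could be removed from $\Lambda$. Thus their exterior product is non-zero. If we replace $v_o$ by $o$ in a non-empty set of factors, then the product becomes zero, as otherwise removing these slots from $\Lambda$ would leave an optimal configuration. Expanding by multilinearity, we obtain
\[
\bigwedge_{o\in\Lambda}(-\pi(o))=\bigwedge_{o\in\Lambda}(v_o-o)=\bigwedge_{o\in\Lambda}v_o\ne0 .
\]
Hence the parents are distinct, and none of them lies in $O-\Lambda$. The arcs contain no directed circuit, because the slot vectors along it would sum to zero. The claim follows.
\end{proof}

\begin{claim}\label{chords}
In a lean configuration, suppose that two nodes of one path lie in $N_i$. Then the earlier one is the parent of the later one, and they do not lie in the same set $O_j$.
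\end{claim}

\begin{proof}
Let $o\in\Lambda\cap O_j$. We show that $\pi(o)$ is the only node of $C_j$ preceding $o$ on its path. If $z$ were another one, then making $z$ the parent of $o$ would not change the span. We would get a lean configuration in which $z$ is the parent of two slots, contradicting Claim \ref{paths}.

The later of the two given nodes is a slot $o\in O_j$ with $j\in\{i-1,i\}$, and $N_i\subseteq C_j$. So the earlier one is $\pi(o)$. If $\pi(o)$ were in $O_j$, then $\pi(\pi(o))$ would be a second node of $C_j$ preceding $o$.
\end{proof}

A pair $(z,o)$ of elements of $N_i$ with $z=\pi(o)$ is a {\bf link} in $N_i$. In a lean configuration, the links in $N_i$ are pairwise disjoint, and a link lies in only one of the sets $N_i$. For $o\in O_{i-1}$, column $o$ of $B_i$ has a unique $1$, and for $o\in O_i$ it has a unique $0$. The link $(z,o)$ is {\bf good} if columns $z$ and $o$ of $B_i$ differ in the row of this unique entry, and {\bf bad} otherwise.

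\begin{claim}\label{good}
There is a lean configuration without bad links.
\end{claim}

\begin{proof}
Choose a lean configuration with as few bad links as possible, and suppose that $(z,o)$ is a bad link in $N_i$. If $g_i=1$, then $T_i=\emptyset$, and every link in $N_i$ joins $O_{i-1}$ with $O_i$ and is good. So $g_i\ge2$, and no column of $B_i$ is constant. We assume that $o\in O_{i-1}$; for $o\in O_i$, exchange the roles of $0$ and $1$ in $B_i$. Then some row $p$ has $1$'s in both columns $z$ and $o$, and some row $q$ has $0$'s in both.

To protect the good links $(z',o')$ in $N_i$, we merge their columns. That is, we add column $o'$ to column $z'$, subtract $\one$ from the result if $o'\in O_i$, and delete column $o'$. This gives a $(0,1)$-matrix $B^*$ with equal row sums. The spaces $D(B^*)$ and $D(B_i)$ agree modulo the slot vectors $o'-z'$.

Merging can be reversed after any interchange in $B^*$. If $o'\in O_{i-1}$, then the merged column contains a $1$, which we move to an otherwise zero column $o'$. If $o'\in O_i$, then the merged column contains a $0$; we change it to $1$, and let column $o'$ have its unique $0$ in that row. The result is a member of $\B_i$ in which these links are again good. So we may work with $B^*$.

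Since $p$ and $q$ have equal sums, $B^*$ has two columns $x_1,x_2$ in which $p$ has $0$ and $q$ has $1$. For $a=1,2$, consider three modifications of the configuration:
\begin{enumerate}
\item[(i)] make $x_a$ the parent of $o$;
\item[(ii)] apply the interchange in rows $p,q$ and columns $z,x_a$, and keep $z$ as the parent of $o$;
\item[(iii)] apply the same interchange, and make $x_{3-a}$ the parent of $o$.
\end{enumerate}
In all six cases, row $p$ ends up with a $1$ in column $o$ and a $0$ in the column of the parent of $o$.

Let $U'$ be spanned by $U_0$, the spaces $D(B_j)$ with $j\ne i$, the slot vectors other than $v_o$, and the vectors $u-(p+q)/2$ for the remaining rows $u$ of $B^*$. Put $w:=p-q$, $\zeta:=z-o$, $\xi_a:=x_a-o$ and $w_a:=w+2\xi_a-2\zeta$. The span of the present configuration is $U'+\langle w,\zeta\rangle$. The modifications replace the pair $(w,\zeta)$ by $(w,\xi_a)$, $(w_a,\zeta)$ and $(w_a,\xi_{3-a})$, respectively. A direct expansion gives
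\begin{equation}\label{identity}
2\,w\wedge\zeta=\sum_{a=1}^2\big(w\wedge\xi_a+w_a\wedge\zeta-w_a\wedge\xi_{3-a}\big).
\end{equation}
If $w$ and $\zeta$ are independent modulo $U'$, then by \eqref{identity} so is one of the six new pairs. Otherwise $w\in U'$, since leanness implies $\zeta\notin U'+\langle w\rangle$, and then modification (ii) does not decrease the dimension.

In either case, one of the modifications is optimal. It has the same set $\Lambda$, so it is lean. By Claim \ref{paths}, the new parent of $o$ is not the parent of any other slot, and hence is not a merged column. Thus the link ending at $o$ has become good. All other links are the same pairs as before, and the good ones have remained good. This contradicts our choice.
\end{proof}

Take a lean configuration without bad links. Build a matrix $\widehat A$ on $S\times(T\cup O)$ by replacing each row $u$ of each $B_i$ with
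\[
u+\chi(H_i)-\chi(O_i).
\]
The rows of $\widehat A$ in $S_i$ add up to $(\mu_i-\chi(O_i))-(\mu_{i-1}-\chi(O_{i-1}))$, and their differences span $D(B_i)$. Hence
\begin{equation}\label{hat}
W+\row\widehat A=U_0+\sum_iD(B_i).
\end{equation}
By \eqref{rowsum}, the row sum vector of $\widehat A$ is $m_S$. A column $k\in T$ is a $(0,1)$-vector with sum $\mu_h(k)=m_T(k)$. A column $o\in O_j$ has just two non-zero entries: a $-1$ in $S_j$ and a $+1$ in $S_{j+1}$.

Now add each column $o\in\Lambda$ to the column of $T$ at which its path starts, and then delete all columns in $O$. Let $A'$ be the resulting matrix on $S\times T$.

\begin{claim}
$A'$ is a $(0,1)$-matrix.
\end{claim}

\begin{proof}
Consider a path starting at $k\in T$, and the entries of column $k$ in $S_i$. These are affected only by the slots of the path that lie in $N_i$, so we may assume that there is such a slot. By Claim \ref{chords}, the path has at most two nodes in $N_i$.

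If it has two, then they form a good link $(z,o)$. If $z=k$, then the $+1$ of column $o$ is added to a $0$, or its $-1$ is added to a $1$. If $z$ is a slot, then one of $z,o$ is in $O_{i-1}$ and the other is in $O_i$. Their non-zero entries in $S_i$ are in the same row, and they cancel.

Suppose that the path meets $N_i$ in a single slot $o$. Then $k\notin T_i$. Let the first slot of the path be in $O_j$, so that $e_{j-1}<m_T(k)<e_{j+1}$. Along the path, the index of the set containing the current slot changes by at most one at each step. If $m_T(k)\ge e_i$, then $j\ge i$, and the path cannot reach $O_{i-1}$ without meeting $O_i$. So $o\in O_i$, and a $-1$ is added to a column which is $1$ throughout $S_i$. If $m_T(k)\le e_{i-1}$, then $j\le i-1$, and similarly $o\in O_{i-1}$. Here a $+1$ is added to a column which is $0$ throughout $S_i$.
\end{proof}

The rows of $A'$ are the images of the rows of $\widehat A$ under a linear map which is the identity on $\R^T$, and the $|O|$ slot vectors form a basis of the kernel of this map. By \eqref{hat} and the optimality of the configuration,
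\[
\dim(W+\row A')=\nu-|O|.
\]
The column sum vector of $A'$ is $m_T$. Its row sums differ from $m_S$ only because of the slots outside $\Lambda$. Deleting such a column $o\in O_j$ increases the sum of a row in $S_j$ by $1$, and decreases the sum of a row in $S_{j+1}$ by $1$. As $r_j>r_{j+1}$, Lemma \ref{transfer} provides a matrix $A\in\M(m)$ with $\dim(W+\row A)\ge\nu-|O|$. This completes the proof of Theorem \ref{main}. \hfill$\bullet\,\bullet$

\subsection{Algorithmic aspects}

\begin{theorem}\label{algorithm}
Given a realizable $m$ and a rational basis of $W$, a matrix $A\in\M(m)$ maximizing $\dim(W+\row A)$ can be found in deterministic polynomial time. In particular, one can decide in polynomial time whether $\M(m)$ contains an invertible matrix, and construct one if it does.
\end{theorem}

\begin{proof}
First make $m$ reduced by Lemma \ref{forced}. Since $|O|\le|S|^2|T|$, Theorem \ref{rado} gives in polynomial time a selection attaining $\nu$, together with a minimizer $(I,J)$ in \eqref{formula}. The selected vectors can be taken from fixed bases with entries $0,\pm1$.

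In the non-exceptional case, the proof of Theorem \ref{generic} uses only that $B$ cannot be improved by one or two interchanges. So each $B_i$ can be found by local search, with fewer than $g_i$ improvements. The exceptional case has constant size. Thus we obtain an optimal configuration.

Claim \ref{paths} holds for every optimal configuration in which $\Lambda$ cannot be replaced by a proper subset, with the matrices and the remaining parents unchanged. Such a subset can be found by Theorem \ref{rado}, if there is one. Namely, for each $o\in\Lambda$ we fix the vector $o$, and let every other $o'\in\Lambda$ choose from the basis $\{o',v_{o'}\}$ of a two-dimensional subspace. We shrink $\Lambda$ in this way whenever we can.

If $\Lambda$ cannot be shrunk but the conclusion of Claim \ref{chords} fails, then the change of parent in its proof makes shrinking possible again. If that conclusion holds and there is a bad link, we carry out an optimal one of the six modifications in Claim \ref{good}. After this, either $\Lambda$ can be shrunk in one of the two ways just described, or the number of bad links has decreased. So after $O(|O|^2)$ steps we can form $A'$.

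Finally, each step in Lemma \ref{transfer} needs to try only polynomially many $\pm1$ vectors: for each pair $k,l\in\Delta$, take two vectors of sum $d$ which differ exactly at $k$ and $l$. These already span $\R^\Delta$.
\end{proof}

\section{The base-polyhedron associated with invertible matrices}\label{polyhedron}

Let $|S|=|T|=n$ and $V:=S\cup T$. Following \cite{BF}, we associate with $A\in\M(m)$ the vector $x_A:=(m_S,-m_T)\in\R^V$. For $U=X\cup Z$ with $X\subseteq S$ and $Z\subseteq T$, define
\[
\psi(U):=\max\{|Z|-|X|,\ |X|-|Z|-1\},\qquad b(U):=|X|\,|T-Z|-\psi(U).
\]

\begin{theorem}\label{hull}
The function $b$ is submodular, and $B(b)$ is the convex hull of the vectors $x_A$ of the invertible $(0,1)$-matrices $A$. Every vertex of $B(b)$ belongs to a matrix with determinant $\pm1$.
\end{theorem}

\begin{proof}
Let $\delta_A(U)$ be the number of $0$'s of $A$ in $X\times(T-Z)$ plus the number of $1$'s in $(S-X)\times Z$. Then $\widetilde x_A(U)=|X|\,|T-Z|-\delta_A(U)$, so the inequality $\widetilde x_A(U)\le b(U)$ is the same as
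\begin{equation}\label{cut}
\delta_A(U)\ge\psi(U).
\end{equation}
The columns in $Z$ are supported on at most $|X|+\delta_A(U)$ rows. The rows in $X$ lie in the span of $\R^Z$, $\chi(T-Z)$, and at most $\delta_A(U)$ unit vectors. Hence every invertible $A$ satisfies \eqref{cut}. Also, $\widetilde x_A(V)=0=b(V)$.

Fix an ordering of $V$. We construct a matrix $A$ with determinant $\pm1$ for which \eqref{cut} is an equality on all initial segments. Let $A_0$ have a $1$ in position $(s,k)$ exactly if $s$ precedes $k$, so that $\delta_{A_0}$ vanishes on the initial segments. As $U$ runs through these segments, $|X|-|Z|$ performs a walk from $0$ to $0$ with steps $\pm1$, and $\psi(U)$ is its distance from $\{0,1\}$. Pair each step that increases $\psi$ with the next step between the same two levels. Each pair consists of a row and a column. Let $A$ arise from $A_0$ by flipping the entries belonging to these pairs. For an initial segment $U$, the value $\delta_A(U)$ counts the pairs with exactly one member in $U$, and this number is $\psi(U)$.

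If only a proper subset of these entries is flipped, then \eqref{cut} fails on some initial segment, so the determinant is zero. The entries lie in distinct rows and columns, and the determinant is affine in each of them. It follows that $\det A$ is, up to sign, the minor of $A_0$ on the unpaired rows and columns. These are the steps between levels $0$ and $1$. They alternate, beginning with a row, so this submatrix is triangular with $1$'s on the diagonal. Thus $\det A=\pm1$.

Given $U,U'\subseteq V$, use an ordering in which $U\cap U'$ and $U\cup U'$ are initial segments. Then
\[
b(U\cap U')+b(U\cup U')=\widetilde x_A(U)+\widetilde x_A(U')\le b(U)+b(U').
\]
So $b$ is submodular, and Theorem \ref{greedy} gives the remaining statements.
\end{proof}

\begin{remark}\label{hole}
Unlike in the setting of \cite{BF}, not every integral element of the polyhedron is realizable. Let $m_S=m_T=(4,4,4,2,2)$. Both the matrix
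\[
\begin{pmatrix}0&1&1&1&1\\1&1&1&1&0\\1&1&1&0&1\\1&1&0&0&0\\1&0&1&0&0\end{pmatrix}\in\M(m)
\]
and its complement have term rank $5$. This implies \eqref{cut} for all $U$, so $(m_S,-m_T)\in B(b)$.

In the notation of Theorem \ref{main}, we have $\mu_1=(3,3,3,2,2)$ and $\mu_2=(4,4,4,2,2)$. There is a single slot $o$, and $N_1$ consists of $o$ and the last two columns $k_4,k_5$. Since
\[
4(\mu_1-o)-3\mu_2=2k_4+2k_5-4o\in D_1,
\]
we get $\dim(U_0+D_1)=3$. The choice $I=\{1\}$, $J=\emptyset$ gives $\rho(m)\le3+d_2=4$.
\end{remark}

\section{An {\bf NP}-complete counterpart}\label{hardness}

Both extremes of the term rank have formulas \cite{Ryser58,Haber}. For the rank, only the maximum is tractable, unless ${\bf P}={\bf NP}$.

\begin{theorem}
Given a realizable $m$ and an integer $\ell$, it is {\bf NP}-complete to decide whether $\M(m)$ contains a matrix of rank at most $\ell$.
\end{theorem}

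\begin{proof}
The problem is clearly in {\bf NP}. Take an instance $a_1>\dots>a_{3q}$ of the problem in Theorem \ref{partition}, written in unary, and let $L:=q\beta$. Let $T$ be the disjoint union of blocks $Q_1,\dots,Q_{3q}$ with $|Q_i|=L+a_i$. Put $n:=|T|=q(3L+\beta)$ and $Y_j:=Q_1\cup\dots\cup Q_j$. The size of a union of $j\ge1$ blocks lies in the interval $(jL,(j+1)L]$, so it determines $j$. As the $a_i$ are distinct, $Y_j$ is the only union of blocks of size $|Y_j|$.

Prescribe $n+1$ rows of sum $|Y_j|$ for each $j=1,\dots,3q$, and $q$ extra rows of sum $3L+\beta$. For the columns in $Q_i$, prescribe the sum $(n+1)(3q-i+1)+1$. Let $\ell:=3q$. A realization is given by $n+1$ copies of each $\chi(Y_j)$, together with any partition of $T$ into $q$ sets of equal size. If the required triples exist, then these sets can be chosen to be unions of blocks, and the rank is $3q$.

Conversely, evaluating \eqref{tY} on any realization of the above form gives $t(Y_j)\le n$, since only the extra rows contribute. So each $Y_j$ is forced. The $3q$ vectors $\chi(Y_j)$ are independent, and therefore in a realization of rank at most $3q$ every row is the characteristic vector of a union of blocks. The $n+1$ rows prescribed for $j$ must then all be equal to $\chi(Y_j)$. Hence the extra rows partition $T$. Each of them is a union of three blocks of total size $3L+\beta$, and this gives the required triples.
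\end{proof}

\end{document}
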